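# One Gradient Pass Suffices to Analyze Robust Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Direct Preference Optimization (rDPO) subtracts a graph-based penalty $\kappa$ from each estimated reward. Its main theorem bounds the resulting value gap by $\mathcal O(\kappa_{\max}/\beta)$ with high probability. The existing proof rests on the Hanson–Wright inequality, and the known substitutes need a covering net or a multidimensional integral. We give a short proof that uses no concentration inequality: we expand one square, telescope, and use the fact that probabilities sum to one. This recovers the original confidence radius with no extra logarithmic factor, and bounds the absolute value gap by $B\kappa_{\max}/\beta$ for rewards bounded by $B$. The original statement also asserts that the gap is nonnegative. We show that this assertion is false and prove a corrected form for the KL-regularized value.

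## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) fits a policy to offline pairwise comparisons. To guard against poorly covered responses, the paper *Robust Direct Preference Optimization is Effective in Offline Learning* (Anonymous, n.d.), called the source paper below, introduced a pessimistic variant, rDPO. Its main result, Theorem 6, says that the rDPO policy earns nearly as much reward as the policy computed from the true rewards.

However, the proof depends on a substantial tool. The difficult step is a confidence ellipsoid for the maximum likelihood estimator (MLE), with squared radius of order $A+\log(1/\delta)$ for $A$ actions. The source paper bounds the estimation error by the score, writes the squared score norm as a quadratic form, computes two matrix norms, and applies the Hanson–Wright inequality.

**Our approach.** We never study the score. Instead, we imagine a forecaster that starts at the true reward and takes one gradient step after each comparison, in the metric of the graph Laplacian. Whenever the MLE is far from the truth, this forecaster assigns the observed data at least $1/\delta$ times their true probability. Its probabilities sum to one, so such data occur with probability at most $\delta$. A comparison of odds then transfers the bound from rewards to policies. The complete proof is in Appendices A.1 and A.2.

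## 2 Related Work

**Concentration of the Score.** The source paper's ellipsoid follows Shah et al. (2016), whose analysis Zhu et al. (2023) extended to linear rewards. Its Hanson–Wright step (Rudelson and Vershynin, 2013) can be shortened by the arguments of Hsu et al. (2012) or Ziemann (2025), or replaced by a covering argument (Rigollet and Hütter, 2023). Yang and Ma (2026) bound the entrywise error directly by a longer level-set argument, under a lower bound on the algebraic connectivity.

**Confidence Sets from Regret.** Turning a regret bound into a confidence set is an established method (Abbasi-Yadkori et al., 2012; Jun et al., 2017; Kirschner et al., 2025). Rakhlin and Sridharan (2017) derive martingale tail bounds from gradient descent. The closest work is Clerico et al. (2025), who observe that the forecaster may know both the design and the true parameter. They obtain a fixed-design radius with no logarithm of the sample size, using continuous exponential weights.

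The table lists what each route needs in addition to a lower bound on the curvature of the likelihood.

| Route | Further ingredients |
|---|---|
| Source paper; Shah et al. | Score reduction, matrix norms, Hanson–Wright |
| Via Hsu et al. | Score reduction, Hoeffding's lemma, Gaussian integration, Chernoff bound |
| Via covering | Score reduction, Hoeffding's inequality, volume bound for a net, union bound |
| Clerico et al. | Continuous prior, upper curvature bound, integration over parameters, likelihood comparison |
| This paper | One telescoping square, likelihood comparison |

**Borrowed Ingredients.** Our update is a preconditioned Elo update (Elo, 1978), and the telescoping is the standard analysis of online gradient descent (Zinkevich, 2003). Regularizing with a Gram matrix known in advance appears in Gaillard et al. (2019); see also Qian et al. (2024). The trace identity we use is Foster's (1949) theorem on effective resistances. The likelihood comparison is the no-hypercompression inequality (Grünwald, 2007). Our policy estimate is the linearized form of a sharp bound of Cohen and Fausti (2023, Theorem 5.1).

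Our contribution is the choice of forecaster. Constant-step gradient descent in the Laplacian metric, started at the truth, already gives the full-strength radius, so no mixture is needed. We are not aware of an earlier proof of this bound along these lines.

## 3 Preliminaries

### 3.1 Setting and Notation

The theorem concerns one prompt $s$, which we fix and drop from the notation. There are $A\ge2$ actions. The true reward $r$ lies in

$$\Theta=\{v\in\mathbb R^A:\ \mathbf 1^\top v=0,\ \|v\|_\infty\le B\}.$$

The data are $N$ independent comparisons of pairs fixed in advance. Record comparison $t$ as

$$x_t=\mathbf e_{\text{winner}}-\mathbf e_{\text{loser}},$$

where $\mathbf e_a$ is a standard basis vector. Only the sign of $x_t$ is random. Under the model of Bradley and Terry (1952), the sequence $x=(x_1,\dots,x_N)$ has probability

$$p(x)=\prod_{t=1}^N\sigma(x_t^\top r),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

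Let $f=-\log\sigma$. Then $-1<f'<0$ and $f''=\sigma(1-\sigma)>0$. As in the source paper, put $\gamma=\min_{|u|\le2B}f''(u)\in(0,1/4]$. The MLE $\hat r$ minimizes

$$\ell(v)=\sum_{t=1}^N f(x_t^\top v)$$

over $\Theta$. The source paper's curvature lemma also needs the estimate to be bounded in this way. Appendix A.4 discusses the unconstrained MLE.

We write $\|\mu-\nu\|_{\rm TV}=\max_S|\mu(S)-\nu(S)|=\frac12\|\mu-\nu\|_1$.

### 3.2 DPO and Robust DPO

Fix a temperature $\beta>0$ and a strictly positive reference policy $\pi_{\rm ref}$. Given penalties $\kappa(a)$, the oracle and robust policies are

$$\pi^*(a)\propto\pi_{\rm ref}(a)\,e^{r(a)/\beta},\qquad \pi^*_{\rm r}(a)\propto\pi_{\rm ref}(a)\,e^{(\hat r(a)-\kappa(a))/\beta}.$$

The value of a policy is $J(\pi)=\sum_a\pi(a)r(a)$. Its regularized value is $V(\pi)=J(\pi)-\beta\,{\rm KL}(\pi\|\pi_{\rm ref})$.

## 4 Guarantees for Robust DPO

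### 4.1 Graph Laplacian and the Confidence Ellipsoid

The Laplacian of the comparison graph is $L=\sum_t x_tx_t^\top$. It does not depend on the signs of the $x_t$, so it is deterministic. Write $\|v\|_L^2=v^\top Lv$, and let $L^\dagger$ be the pseudoinverse.

As in the source paper, the graph is assumed connected. Then $LL^\dagger=L^\dagger L$ is the orthogonal projection onto $\mathbf 1^\perp$, so

$$LL^\dagger x_t=x_t,\qquad \sum_{t=1}^N x_t^\top L^\dagger x_t=\operatorname{tr}(L^\dagger L)=A-1.\tag{1}$$

**Lemma 1 (Confidence ellipsoid).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat r-r\|_L^2\le\rho_0:=\frac{4(A-1)}{\gamma^2}+\frac4\gamma\log\frac1\delta .$$

The source paper uses the radius $C\gamma^{-2}(A+\log(1/\delta))$ with an unspecified universal constant $C$. Lemma 1 shows that $C=4$ suffices.

**Penalties.** For a radius $\rho>0$, rDPO sets

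$$\kappa(a)=\sqrt{\rho\,L^\dagger_{aa}},\qquad \kappa_{\max}=\max_a\kappa(a).$$

### 4.2 Finite-Sample and Spectral Bounds

**Theorem 2 (Value gap).** *Let $\rho\ge\rho_0$, or more generally let $\rho$ be any radius with $\mathbb P(\|\hat r-r\|_L^2\le\rho)\ge1-\delta$. With probability at least $1-\delta$, for all $\beta>0$,*

$$\|\pi^*_{\rm r}-\pi^*\|_{\rm TV}\le\frac{\kappa_{\max}}{2\beta},\qquad |J(\pi^*)-J(\pi^*_{\rm r})|\le\frac{B\,\kappa_{\max}}{\beta}.$$

This is the upper bound in Theorem 6 of the source paper. It also implies both explicit forms in that paper's appendix, namely $2B(e^{\kappa_{\max}/\beta}-1)$ and, for $\kappa_{\max}\le\beta$, the bound $4B\kappa_{\max}/\beta$.

Theorem 6 further asserts that $0\le J(\pi^*)-J(\pi^*_{\rm r})$. We do not prove this, because it is false: $\pi^*$ maximizes $V$, not $J$.

**Proposition 3 (Sign of the gap).**

1. *For every $\delta\in(0,1)$ there is an instance in which $J(\pi^*_{\rm r})>J(\pi^*)$ with probability greater than $\delta$, whatever $\rho$ and $\beta$ are.*
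2. *On the event $\|\hat r-r\|_L^2\le\rho$,*
$$0\le V(\pi^*)-V(\pi^*_{\rm r})\le\kappa_{\max}^2/\beta.$$

Thus the original two-sided statement holds for $V$ whenever $\kappa_{\max}=\mathcal O(B)$. The source paper's Theorem 7 and Corollary 8 also follow.

**Corollary 4 (Spectral scaling).** *Take $\rho=\rho_0$, write $L=N\bar L$, and let $\lambda_2$ denote the second smallest eigenvalue. Then $\kappa_{\max}\le\sqrt{\rho_0/\lambda_2(L)}$, and with probability at least $1-\delta$,*

$$\|\pi^*_{\rm r}-\pi^*\|_{\rm TV}\le\frac1{\beta\gamma}\sqrt{\frac{A+\log(1/\delta)}{N\lambda_2(\bar L)}}.$$

## 5 Conclusion

The rDPO value bound follows from convexity and a finite sum. The dimension term of the radius is the trace of a projection, and the confidence term comes from comparing two distributions on the $2^N$ possible outcomes.

## Limitations

The assumptions are those of the source paper: a correct Bradley–Terry model, bounded rewards, and a fixed connected comparison graph. We match the source paper's radius but do not optimize it. The mixture argument of Clerico et al. (2025) has better dependence on $\gamma$ in the dimension term.

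## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. 2012. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*.

Anonymous. n.d. Robust direct preference optimization is effective in offline learning. ACL submission.

R. A. Bradley and M. E. Terry. 1952. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345.

E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. 2025. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.

S. N. Cohen and E. Fausti. 2023. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

A. E. Elo. 1978. *The Rating of Chessplayers, Past and Present*. Arco.

R. M. Foster. 1949. The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*.

P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. 2019. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *ALT*.

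P. Grünwald. 2007. *The Minimum Description Length Principle*. MIT Press.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.

K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett. 2017. Scalable generalized linear bandits: Online computation and hashing. In *NeurIPS*.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. 2025. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. 2024. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

R. Rafailov, A. Sharma, E. Mitchell, C. D. Manning, S. Ermon, and C. Finn. 2023. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*.

A. Rakhlin and K. Sridharan. 2017. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*.

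P. Rigollet and J.-C. Hütter. 2023. High-dimensional statistics. arXiv:2310.19244.

M. Rudelson and R. Vershynin. 2013. Hanson–Wright inequality and sub-gaussian concentration. arXiv:1306.2872.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 17(58):1–47.

Y. Yang and C. Ma. 2026. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

B. Zhu, M. I. Jordan, and J. Jiao. 2023. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In *ICML*.

I. Ziemann. 2025. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.

M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## A Proofs

### A.1 Finite-Sample Bound for the MLE

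**Proof of Lemma 1: Confidence ellipsoid.** Fix an outcome sequence $x$ and put $D=\|\hat r-r\|_L^2$.

The function $u\mapsto\ell(\hat r+u(r-\hat r))$ on $[0,1]$ is minimized at $0$, so its derivative there is nonnegative. Its second derivative is at least $\gamma D$, because the segment lies in $\Theta$. Since $\ell(r)=-\log p(x)$, this gives

$$\ell(\hat r)\le-\log p(x)-\frac{\gamma D}{2}.\tag{2}$$

Now take $\eta=2/\gamma$ and make one gradient pass from the truth:

$$v_1=r,\qquad v_{t+1}=v_t-\eta\,g_tL^\dagger x_t,\qquad g_t=f'(x_t^\top v_t).$$

Let $q(x)=\prod_t\sigma(x_t^\top v_t)$. The vector $v_t$ depends only on $x_1,\dots,x_{t-1}$, and $\sigma(u)+\sigma(-u)=1$. Summing over the signs of $x_N,\dots,x_1$ in that order therefore gives $\sum_xq(x)=1$.

Expand the square using (1), then apply the convexity of $f$ and $|g_t|\le1$:

$$\begin{aligned}
\|v_{t+1}-\hat r\|_L^2-\|v_t-\hat r\|_L^2
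&=2\eta\,g_t\,x_t^\top(\hat r-v_t)+\eta^2g_t^2\,x_t^\top L^\dagger x_t\\
&\le2\eta\big[f(x_t^\top\hat r)-f(x_t^\top v_t)\big]+\eta^2\,x_t^\top L^\dagger x_t.
\end{aligned}$$

Sum over $t$. The left side telescopes to at least $-D$. By (1), (2) and $\eta\gamma=2$,

$$\begin{aligned}
-D&\le2\eta\big[\ell(\hat r)+\log q(x)\big]+\eta^2(A-1)\\
&\le-2D+\frac4\gamma\log\frac{q(x)}{p(x)}+\frac{4(A-1)}{\gamma^2}.
\end{aligned}$$

Hence every $x$ with $D>\rho_0$ satisfies $p(x)<\delta\,q(x)$. Summing over these $x$ gives $\mathbb P(D>\rho_0)\le\delta$. $\square$

The inequalities hold for each outcome sequence separately, so the dependence of $\hat r$ on all the data causes no difficulty. The iterates may leave $\Theta$, since convexity and $|f'|\le1$ hold on all of $\mathbb R$.

### A.2 Policy Deviation

**Proof of Theorem 2: Value gap.** Work on the event $\|\hat r-r\|_L^2\le\rho$, which has probability at least $1-\delta$ by Lemma 1 or by hypothesis. Since $\hat r-r\in\mathbf 1^\perp$, Cauchy–Schwarz gives

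$$|\hat r(a)-r(a)|=|(L^\dagger\mathbf e_a)^\top L(\hat r-r)|\le\sqrt{L^\dagger_{aa}}\,\|\hat r-r\|_L\le\kappa(a).$$

Thus $w=r-\hat r+\kappa$ has entries in $[0,2\kappa_{\max}]$, and $\pi^*_{\rm r}(a)\propto\pi^*(a)e^{-w(a)/\beta}$.

Let $S$ be a nonempty proper set of actions. This reweighting multiplies the masses of $S$ and $S^c$ by factors in $[e^{-2\kappa_{\max}/\beta},1]$, and normalization preserves their ratio. So the log-odds of $S$ change by at most $2\kappa_{\max}/\beta$. A probability equals $\sigma$ of its log-odds, and $0<\sigma'\le1/4$. Therefore

$$|\pi^*_{\rm r}(S)-\pi^*(S)|\le\frac{\kappa_{\max}}{2\beta}.$$

This is the total variation bound, and it yields

$$|J(\pi^*)-J(\pi^*_{\rm r})|\le B\,\|\pi^*-\pi^*_{\rm r}\|_1\le\frac{B\kappa_{\max}}\beta.\qquad\square$$

This completes the proof of the main theorem. The remaining subsections treat the side statements.

### A.3 Sign of the Gap and Spectral Scaling

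**Proof of Proposition 3: Sign of the gap.** For part 1, take two actions, a uniform reference policy, and $r=(b,-b)$ with $0<b<B$. The two penalties are equal by symmetry, so they cancel in $\pi^*_{\rm r}$.

Suppose action 1 wins more than a fraction $\sigma(2b)$ of the comparisons. Then the convex function $m\mapsto\ell(m,-m)$ has negative derivative at $b$, so $\hat r=(m,-m)$ with $m>b$. Consequently,

$$J(\pi^*_{\rm r})-J(\pi^*)=2b\big[\sigma(2m/\beta)-\sigma(2b/\beta)\big]>0.$$

For $N=1$ this event has probability $\sigma(2b)$, which exceeds $\delta$ for large $b$. The failure also persists in large samples: for fixed $b$ and $B$, the probability tends to $1/2$ by the central limit theorem.

For part 2, note that $V(\pi)$ equals a constant minus $\beta\,{\rm KL}(\pi\|\pi^*)$, so $\pi^*$ maximizes $V$. In the same way, $\pi^*_{\rm r}$ maximizes $V(\pi)-\langle\pi,w\rangle$, with $w$ as in Appendix A.2. Since $w$ has entries in $[0,2\kappa_{\max}]$,

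$$0\le V(\pi^*)-V(\pi^*_{\rm r})\le\langle\pi^*-\pi^*_{\rm r},w\rangle\le2\kappa_{\max}\|\pi^*-\pi^*_{\rm r}\|_{\rm TV}\le\frac{\kappa_{\max}^2}\beta.\qquad\square$$

**Proof of Corollary 4: Spectral scaling.** We have $L^\dagger_{aa}\le1/\lambda_2(L)$, $\lambda_2(L)=N\lambda_2(\bar L)$, and $\rho_0\le4\gamma^{-2}(A+\log(1/\delta))$. Substitute these into the definition of $\kappa$ and into Theorem 2. $\square$

### A.4 Other Radii and the Unconstrained MLE

**Any universal constant.** For an arbitrary $\rho>0$, put $c=\max\{1,\sqrt{\rho_0/\rho}\}$. On the event of Lemma 1 we have $|\hat r(a)-r(a)|\le c\,\kappa(a)$. The entries of $w$ then lie in $[(1-c)\kappa_{\max},(1+c)\kappa_{\max}]$. The odds argument uses only the length of this interval, so both bounds of Theorem 2 hold with an extra factor $c$. For the source paper's radius, $c\le\max\{1,2/\sqrt C\}$. Its $\mathcal O(B\kappa_{\max}/\beta)$ bound therefore holds for every choice of the universal constant $C>0$.

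**Unconstrained MLE.** Without the constraint $\|v\|_\infty\le B$, the MLE need not exist. For example, it never exists when $A=2$ and $N=1$. With enough data, however, the constraint can be dropped. Apply Lemma 1 with $2B$ in place of $B$, take $\rho$ to be the resulting $\rho_0$, and suppose that $\kappa_{\max}<B$. On the event of the lemma, $\|\hat r\|_\infty<2B$. The constraint is then inactive, and by strict convexity $\hat r$ is the unique minimizer of $\ell$ on $\mathbf 1^\perp$. Theorem 2 thus holds for the unconstrained MLE with these penalties.
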